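# SEPARATION OF CONVOLUTIVE MIXTURES BY CONTRAST FUNCTIONS: TWO SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider independent stationary sources, which need not be linear processes, mixed by a filter of full column rank. Simon, Loubaton, Vignat, Jutten and d'Urso showed that a contrast which attains a maximum over the filtered versions of each source also attains one over the filtered observations, and that every maximizer isolates a single source. We prove this in three sentences from the definition of a contrast. We also prove their second theorem: provided some output has a finite non zero fourth-order cumulant, every local maximizer of the squared kurtosis isolates a source. The lemma they quote for it is replaced by the sign of one coefficient of a quadratic polynomial.

## 1. INTRODUCTION

Let $s_1(n),\dots,s_M(n)$ be mutually independent, centered, strictly stationary real signals with finite non zero variances. An array of $N\ge M$ sensors receives the finite variance signal

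$$y(n)=[H(z)]s(n), \tag{1}$$

where the $N\times M$ filter $H(z)$ is unknown. The basic step of the deflation approach is to find a $1\times N$ filter $g(z)$ such that $[g(z)]y(n)$ is a filtered version of one source. To do so, one maximizes a contrast, that is, a measure of non Gaussianity in the spirit of Donoho [3].

This approach was first justified for linear processes [6, 8]. Simon et al. [7] removed that restriction with two theorems. The main one concerns the global maxima of a general contrast, and the second concerns the local maxima of the squared kurtosis. Both proofs whiten the sources, pass to the unit sphere of global filters, and split each filter into norms and unit norm components. The first then establishes an upper bound, reaches it, and analyzes the case of equality. The second calls on a lemma, derived from [2] and quoted without proof, about a quartic form on the sphere of $\mathbb R^M$. The same splitting is used for cyclostationary sources in [4]. (A journal version of [7] appeared in *Signal Processing* in 2001. We have not consulted it.)

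Our purpose is to prove both theorems without this apparatus, and we borrow the following ideas.

- The inequality behind the main theorem is that of [3, 7]. Using it in strict form is customary for instantaneous mixtures (see e.g. [5]). Our gain here is a shorter deduction, not a new principle.
- For the second theorem, the reduction to two independent blocks appears in Vempala and Xiao [9, Lemma 4], who conclude with a Lagrange multiplier and a Hessian.
- Taking a squared amplitude as the variable is the "hidden convexity" device of [1].

We have not seen elsewhere the comparison of coefficients that concludes our second proof.

Section 2 gives the definitions. The main theorem is proved in section 3 and the theorem on local maxima in section 4. Section 5 contains examples which clarify the hypotheses and the method.

## 2. OUTPUTS AND CONTRASTS: DEFINITIONS

Filters are measurable frequency responses. As in [7], any filter that produces a finite variance signal is allowed. We assume throughout:

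**(A)** $H(e^{i\omega})$ has rank $M$ for almost every $\omega$, with respect to the spectral measure of each source.

For the white sources of [7], (A) says exactly that $gH$ ranges over all square integrable $1\times M$ filters. This is used tacitly in both proofs of [7], and it cannot simply be dropped (see section 5).

We call *output* any non zero finite variance signal $r=[g(z)]y$. An output is *pure* if it is a filtered version of one source. By stationarity, we may omit the time index. The model is used only through two facts.

**(F1)** Every output is the sum of its *contributions* $r_k=[(gH)_k(z)]s_k$, $k=1,\dots,M$. They are independent because the sources are, and their variances add up to that of $r$.

**(F2)** Every non zero finite variance signal $[f(z)]s_k$ is an output: take for $g$ the product of $f$ and the $k$-th row of $(H^*H)^{-1}H^*$.

**Definition 1** ([7]) *Let $\mathcal X$ be a set of unit variance random variables. A function $C:\mathcal X\to\mathbb R^+$ is a contrast if:*

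*(i) $C(x)$ is determined by the law of $x$;*

*(ii) $C(\sum_i a_ix_i)\le\max_i C(x_i)$ whenever the $x_i\in\mathcal X$ are independent and $\sum_i a_ix_i\in\mathcal X$;*

*(iii) equality occurs in (ii) exactly when a single $a_i$ is non zero and its index achieves the maximum.*

The criterion to be maximized is

$$\Xi(g)=J([g(z)]y),\qquad J(r)=C\big(r/\sigma(r)\big),$$

where $\sigma$ denotes the standard deviation. For $\Xi$ to be defined, $\mathcal X$ is understood to contain the normalized outputs.

Let $x_1,\dots,x_m$ be independent outputs, with $m\ge2$ and sum $x$. Items (ii) and (iii), applied to the variables $x_i/\sigma(x_i)$ and the non zero coefficients $\sigma(x_i)/\sigma(x)$, read

$$J(x_1+\dots+x_m)<\max_i J(x_i). \tag{2}$$

## 3. GLOBAL MAXIMA OF A GENERAL CONTRAST

The following statement is Theorem 1 of [7], without the assumption that the sources are white.

**Theorem 1** *Assume (A), and assume that for each $k$ the contrast $C$ attains a maximum over the unit variance filtered versions of $s_k$. Then $\Xi$ has a finite global maximum, which is attained. For every maximizing filter $g_*$, the signal $[g_*(z)]y$ is a filtered version of one source.*

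**Proof.** By the hypothesis and (F2), and since there are finitely many sources, $J$ has a largest value $\lambda$ on the pure outputs. By (F1) and (F2), any other output $r$ is a sum of at least two independent pure outputs, so $J(r)<\lambda$ by (2). Hence $\lambda$ is the maximum of $\Xi$, and only pure outputs reach it. ■

The attainment hypothesis, which is (3)–(4) of [7], is needed only for the existence of a maximizer. Indeed, by (2), a non pure output always has a smaller contrast than one of its own contributions, so it can never be a global maximizer.

Usual contrasts vanish on certain variables, such as the Gaussian ones, and (2) fails if all the $x_i$ are of this kind. Suppose only that (2) always holds with $\le$, and holds with $<$ when its right-hand side is positive. If $\lambda>0$, we still get $J(r)<\lambda$ for every non pure output, so the proof is unchanged.

## 4. LOCAL MAXIMA OF THE SQUARED KURTOSIS

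Write $\kappa(r)=\mathrm{cum}_4(r)$ and $K(r)=\kappa(r)/\sigma(r)^4$. We now take

$$\Xi(g)=K([g(z)]y)^2,$$

defined whenever the output has a finite fourth moment. The contributions of such an output also have finite fourth moments, since $r_k=E[r\mid s_k]$.

We only require a local maximizer $g_*$ to be one along each line $g_*+th$, $t\in\mathbb R$. This covers local maximizers for any norm on the filters.

The next result contains Theorem 2 of [7], where every source is assumed to have a filtered version with non zero cumulant.

**Theorem 2** *Assume (A), and assume that some output $w$ has a finite non zero fourth-order cumulant. If $g_*$ is a local maximizer of $\Xi$, then $r=[g_*(z)]y$ is a filtered version of one source.*

**Proof.** First, $K(r)\ne0$. Otherwise, local maximality would force $\kappa(r+tw)=0$ for all small $t$, whereas this is a polynomial in $t$ with leading coefficient $\kappa(w)\neq0$.

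Suppose that $r$ is not pure. Write $r=u+v$, where $u$ is one non zero contribution and $v$ is the sum of the others. Then $u$ and $v$ are independent, with variances $a>0$ and $b>0$. By (F2), the signals

$$r_\tau=\sqrt\tau\,u+v=r+(\sqrt\tau-1)u,\qquad\tau>0,$$

are outputs of filters lying on a line through $g_*$. The variance of $r_\tau$ is $a\tau+b$, and its cumulant is $\tau^2\kappa(u)+\kappa(v)$.

Local maximality gives $K(r_\tau)/K(r)\le1$ for $\tau$ near $1$, that is,

$$P(\tau):=(a\tau+b)^2-\frac{\tau^2\kappa(u)+\kappa(v)}{K(r)}\ \ge\ 0, \tag{3}$$

with equality at $\tau=1$. As $P$ is a polynomial of degree at most two, it must equal $c(\tau-1)^2$ with $c\ge0$. Comparing the coefficients of $\tau$ gives $2ab=-2c\le0$, a contradiction. ■

The extensions announced in [7] need no further argument. The square may be replaced by any function $\phi$ which is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, in particular by a convex function whose unique minimum is at $0$. Indeed, $\phi(K')\le\phi(0)$ still forces $K'=0$, and $\phi(K')\le\phi(K)$ with $K\neq0$ still forces $K'/K\le1$.

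Both proofs also apply to complex signals, with $\sigma(r)^2=E|r|^2$ and the real valued cumulant $\kappa(r)=\mathrm{cum}(r,\bar r,r,\bar r)$.

## 5. EXAMPLES

*A rank condition is needed.* Take two white sources, and let all four entries of the $2\times2$ filter $H$ equal $1$. Every output has the form $[f(z)](s_1+s_2)$ with $f\neq0$, so no output is pure.

*Inequality (2) is needed.* Let $J$ depend only on the law of its argument and be invariant under non zero scalings. Given independent, centered, non zero variables $x_1,\dots,x_m$ of finite variance, with $m\ge2$, take the stationary sources $s_k(n)=x_k$ and $H=I$. The filtered versions of $s_k$ are the multiples of $x_k$, so the attainment hypothesis holds. The conclusion of Theorem 1 then says that the maximum equals $\max_kJ(x_k)$ and is not reached by $x_1+\dots+x_m$, which is (2). Thus, for general stationary sources, the theorem is equivalent to the one inequality used in its proof.

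*Stationary points that mix the sources.* Let $r=u+v$ be as in section 4, with $K(r)\ne0$, and suppose only that $\tau=1$ is a stationary point of $K(r_\tau)$. Then $P(1)=P'(1)=0$, and the same comparison of coefficients gives $P(\tau)=-ab(\tau-1)^2$. Therefore

$$\frac{K(r_\tau)}{K(r)}=1+\frac{ab\,(\tau-1)^2}{(a\tau+b)^2}. \tag{4}$$

Any change in the power of $u$ thus strictly increases the criterion. For instance, if $u$ and $v$ are uniform on $\{-1,1\}$, then $K(r)=-1$ and $K(r_\tau)=-2(\tau^2+1)/(\tau+1)^2$, in agreement with (4).

## 6. CONCLUSION

We have proved both theorems of [7], with the rank condition made explicit and with no whitening of the sources. The main theorem takes a single application of the strict contrast inequality. The theorem on local maxima follows from the fact that the squared variance of a mixture has a positive cross term, while its fourth-order cumulant has none.
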